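\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\def\sE{\mathbb E}\def\sR{\mathbb R}\def\bP{\mathbf P}\def\bE{\mathbf E}
\def\cK{\mathcal K}\def\d{\mathrm d}\def\bA{\mathbf A}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Equilibria beyond the Kolmogorov Condition:\\ Asymmetric Multi-Vehicle Games with Gaussian Cost Shocks}
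\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decentralized multi-vehicle game of Hu, Wang, Zhang and Di, minimizing a potential gives an exact Nash equilibrium (NE) if the interaction weights satisfy Kolmogorov's cyclic condition, and an $\alpha$-NE otherwise. We show that exact equilibria typically survive when the condition fails. Policy classes are compact and may be nonconvex. Individual costs receive independent, publicly known Gaussian shocks of size $\tau$, which satisfy a Cameron--Martin condition with constant $L$. An exact NE then exists with probability at least $\exp(-L^2\Gamma^2/(8\tau^2))$, where $\Gamma$ is a norm of the rescaled asymmetry. The exponent is optimal in the worst case, up to a constant factor. If $N$ vehicles have weights that fluctuate independently by at most $\delta/N$ around an arbitrarily large symmetric matrix, then $\Gamma=O(\delta)$ with high probability. The failure probability is then $O(L^2\delta^2/\tau^2)$, with no further dependence on $N$. The equilibrium is a saddle point of a skew-symmetric function that replaces the potential, and it can be approached through a sequence of global potential minimizations. The proofs rest on a sharp Gaussian inequality, which also applies to every finite polymatrix game.
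\end{abstract}

\section{Introduction}

When does a fleet of self-interested autonomous vehicles (AVs) have a plan that no vehicle wants to change? Hu, Wang, Zhang and Di \cite{HWZD} study this question for vehicles that use feedback from their own states. Vehicle $i$ gives weight $\lambda_{ij}$ to its proximity to vehicle $j$, and $\lambda_{ij}$ may differ from $\lambda_{ji}$. They prove that an exact NE exists if some positive vector $p$ satisfies
\begin{equation}\label{eq:db}
p_i\lambda_{ij}=p_j\lambda_{ji}\qquad\text{for all }i,j,
\end{equation}
which is equivalent to Kolmogorov's cyclic condition. For other weights they obtain an $\alpha$-NE, with $\alpha$ proportional to the residual in \eqref{eq:db}.

\paragraph{Challenges in exact equilibrium existence.}
For positive weights, Kolmogorov's condition consists of $(N-1)(N-2)/2$ independent equations. Almost every small perturbation of the weights destroys it, as in the last rescaling experiment of \cite[Section 5.1.3]{HWZD}. Fixed-point theorems do not fill the gap, because collision costs and neural policy classes are nonconvex. Indeed, arbitrarily small asymmetry can eliminate all equilibria.

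Such counterexamples require nearly tied costs, so one may hope that they are rare. The direct argument is to perturb the costs by noise of size $\tau$ and show that no vehicle is nearly indifferent at the potential minimizer. For policy libraries of bounded size, this bounds the failure probability by $O(N\alpha/\tau)$. It therefore needs $\alpha$ to shrink like $1/N$. The loss is real for the minimizer (Theorem \ref{thm:sharp}(ii)), so a better result has to select a different profile.

\paragraph{Our work.}
We replace the potential by a skew-symmetric function of two profiles. It records unilateral cost changes exactly, for all weights. The following results assume compact policy classes and Gaussian cost shocks as in Assumption \ref{ass:shock}.
\begin{itemize}[wide]
\item An exact NE of the shocked game exists with probability at least $\exp(-L^2\Gamma^2/(8\tau^2))$ (Theorem \ref{thm:main}). The bound places no restriction on the individual costs or on the balanced part of the weights. For a fixed fleet and fixed $\tau$, the expected smallest Nash gap is $O(\alpha^3)$.
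\item For independent fluctuations of order $1/N$ in the weights, the bound does not deteriorate with $N$ when $L$ is fixed, although the row-sum asymmetry that defines $\alpha$ need not tend to zero. The same holds for systematic asymmetry of order $1/N$ among a fixed number of vehicle classes, if each class shares its shock (Corollary \ref{cor:fleet}).
\item The exponent $\Gamma^2/\tau^2$ and the cubic rate are attained, up to constants, by explicit vehicle games (Theorem \ref{thm:sharp}). The underlying Gaussian inequality is sharp, including its constant (Theorem \ref{thm:gauss}).
\item The equilibrium can be approached by repeatedly solving the control problem of \cite{HWZD} to global optimality, with modified individual costs. For finite libraries we bound the number of solves needed to reach it exactly (Theorem \ref{thm:alg}).
\end{itemize}

\paragraph{Organization of the paper.}
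Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets out the game and the shocks. Section \ref{sec:main} states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:concl} concludes.

\section{Related work}\label{sec:lit}

\subsection{Potential methods for asymmetric games}

Potential games \cite{MS} were extended to near-potential games \cite{COP} and to dynamic $\alpha$-potential games \cite{GLZ}. Subsequent work treats asymmetric networks \cite{Rokade}, distributed linear-quadratic games \cite{PZ}, and the computation of the best $\alpha$ within a parametric class \cite{CM}. For $\alpha>0$, the potential argument certifies only an approximate equilibrium. Pure equilibria can fail to exist even in coordination games on directed graphs \cite{ASW}. The closest result to ours is \cite[Theorem 4.5]{HWZD}, whose existence conclusion is the case $\Gamma=0$ of Theorem \ref{thm:main}.

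Splitting pairwise interactions into common-interest and zero-sum parts is standard; see \cite{CD}. A splitting into potential and competitive parts underlies the local solver of \cite{ZGT}. Two-profile functions go back to Nikaid\^o and Isoda \cite{NI}. In the language of social choice, our selected profile is a Condorcet winner of a skew-symmetric comparison, and its mixed version is a maximal lottery \cite{Fish}. Optimal strategies of generic finite symmetric zero-sum games have odd support \cite{LLL}. This suggests that losing a Condorcet winner requires a near tie among three profiles. Theorem \ref{thm:gauss} gives that intuition a dimension-free form.

\subsection{Games with random costs}

Pure equilibria have been studied in games whose entire payoff tables are random \cite{RS,DDM,PT}. We follow instead the smoothed model of \cite{ST}: the game is arbitrary and is then perturbed. Only the individual costs are perturbed here. Smoothed analysis of network coordination games \cite{BKM} concerns running times in games that already have a potential. The first-order estimate mentioned in the introduction is an isolation lemma \cite{MVV,BV}.

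Our setting also differs from Harsanyi's purification \cite{Har}, where shocks are private and the equilibrium is Bayesian. Our shocks are known before planning, and every vehicle best responds to the policies that the others actually use.

\section{Methodology}\label{sec:model}

\subsection{Problem setup}

We use the model of \cite{HWZD}. Vehicle $i\in[N]$ chooses a policy $\phi_i$ from a nonempty class $\Pi_i$ of continuous maps on $[0,T]\times\sR^d$. These maps take values in a compact action set and are locally Lipschitz in space. The state solves
\[
\d X_{i,t}=b_i(X_{i,t},\phi_i(t,X_{i,t}))\,\d t+\sigma_i(X_{i,t},\phi_i(t,X_{i,t}))\,\d W_t
\]
from a given initial point, where $b_i$ and $\sigma_i$ are Lipschitz and $\sigma_i$ may vanish. Put
\begin{align*}
C_i(\phi_i)&=\sE\Big[\int_0^Tf_i\big(X^{\phi_i}_{i,t},\phi_i(t,X^{\phi_i}_{i,t})\big)\,\d t+g_i(X^{\phi_i}_{i,T})\Big],\\
\cK_{ij}(\phi_i,\phi_j)&=\sE\int_0^TK\big(X^{\phi_i}_{i,t}-X^{\phi_j}_{j,t}\big)\,\d t.
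\end{align*}
Here $f_i,g_i$ are continuous with at most quadratic growth, and $K$ is bounded, continuous and even. The weights satisfy $\lambda_{ij}\ge0$ and $\lambda_{ii}=0$. We write $\Pi=\prod_i\Pi_i$.

\begin{assumption}\label{ass:compact}
Each $\Pi_i$ is compact in the compact-open topology.
\end{assumption}

Under this assumption, $\Pi$ is a compact metrizable space. The proof of \cite[Theorem 4.3]{HWZD} shows that $\phi_i\mapsto X_i^{\phi_i}$ is continuous for the norm $(\sE\sup_t|X_t|^2)^{1/2}$, and that $C_i$ and $\cK_{ij}$ are continuous.

For $\tau>0$, the cost of vehicle $i$ in the \emph{shocked game} is
\begin{equation}\label{eq:cost}
J_i(\phi)=C_i(\phi_i)+\tau Z_i(\phi_i)+\sum_{j\ne i}\lambda_{ij}\cK_{ij}(\phi_i,\phi_j).
\end{equation}
The random function $Z_i$ describes the vehicle's own preferences and is drawn before the game starts. We write $\bP,\bE$ for probability and expectation over the shocks, and reserve $\sE$ for the driving noise $W$. The Nash gap is
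\[
\Gap(\phi)=\max_{i}\Big(J_i(\phi)-\min_{\phi_i'\in\Pi_i}J_i(\phi_i',\phi_{-i})\Big).
\]
An exact NE is a profile with $\Gap(\phi)=0$.

\begin{assumption}\label{ass:shock}
There are a real Hilbert space $H$, a constant $L$, and vectors $v_j(\psi_j)\in H$ of norm at most $L$, indexed by $j\in[N]$ and $\psi_j\in\Pi_j$, with the following property. For each $i$, the process $Z_i$ has continuous paths on $\Pi_i$, and there is a linear map $v\mapsto Y_i(v)$ from $H$ to random variables such that
\[
\Var Y_i(v)\le|v|^2,\qquad
\Cov\big(Z_i(\phi_i),Y_i(v_j(\psi_j))\big)=\cK_{ij}(\phi_i,\psi_j)\quad(j\ne i).
\]
Each family $(Z_i,Y_i)$ is centered and jointly Gaussian, and the $N$ families are independent.
\end{assumption}

This is a Cameron--Martin condition. It says that the cost imposed by another vehicle's plan is a direction in which the shock can fluctuate.

\subsection{Specialization to AV control}

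The assumption holds both for a random running cost and for a random-utility model on a library of maneuvers.

\begin{prop}\label{prop:models}
Under Assumption \ref{ass:compact}, Assumption \ref{ass:shock} holds in each of the following models.
\begin{enumerate}[(a)]
\item \emph{Random cost fields.} The state processes of different vehicles are independent, and
\[
Z_i(\phi_i)=\sE\int_0^T\xi_i(t,X^{\phi_i}_{i,t})\,\d t.
\]
The $\xi_i$ are independent centered Gaussian fields with covariance $e^{-|t-t'|}Q(x-x')$. Here $Q(x)=\int e^{\mathrm i\omega\cdot x}q(\d\omega)$, where $q$ is a finite symmetric measure with a finite moment of some positive order. The kernel has the form $K(x)=\int e^{\mathrm i\omega\cdot x}\hat k(\omega)q(\d\omega)$, with $\hat k$ real and even, and
\[
L^2:=\Big(1+\frac T2(1+\bar b)^2\Big)\int(1+|\omega|^2)^2\,\hat k(\omega)^2\,q(\d\omega)<\infty.
\]
The constant $\bar b$ bounds $\sE[|b_i|+|\sigma_i|^2]$ along all admissible trajectories.
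\item \emph{Finite libraries.} The kernel is positive definite, $|\Pi_i|\le m$, and all $Z_i(\phi_i)$ are independent standard normal variables. One can take $L=\sqrt m\,TK(0)$.
\end{enumerate}
\end{prop}

In (a) one can choose $Q=K$ whenever $K$ is positive definite and $C^4$. This covers Gaussian kernels and the kernel $(1+|z|^2)^{-1}$ used in \cite{HWZD}. The constant $L$ depends on neither $N$ nor the size of the policy class, provided $K$, $Q$, $T$ and $\bar b$ are fixed. In (b), the vehicles may share their driving noise, and $L$ does not depend on the range of the kernel.

\section{Main Results}\label{sec:main}

\subsection{A skew-symmetric substitute for the potential}

Fix $p\in(0,\infty)^N$ and define
\[
A_{ij}=p_i\lambda_{ij}-p_j\lambda_{ji},\qquad B_{ij}=A_{ij}/p_i,\qquad r(p)=\max_i\sum_j|B_{ij}|.
\]
The rescaled potential of the shocked game is $\Phi+Z$, where
\[
\Phi(\phi)=\sum_ip_iC_i(\phi_i)+\sum_{i<j}\frac{p_i\lambda_{ij}+p_j\lambda_{ji}}2\,\cK_{ij}(\phi_i,\phi_j),
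\qquad Z(\phi)=\tau\sum_ip_iZ_i(\phi_i).
\]
Its minimizers have Nash gap at most $\alpha(p):=T\|K\|_{L^\infty}r(p)$ by \cite[Theorem 4.3]{HWZD}. The proof there applies unchanged with $C_i+\tau Z_i$ in place of $C_i$.

We keep the part of the interaction that this potential discards. Set
\begin{equation}\label{eq:M}
\begin{aligned}
S(\phi,\psi)&=\frac12\sum_{i\ne j}A_{ij}\cK_{ij}(\phi_i,\psi_j),\\
M(\phi,\psi)&=(\Phi+Z)(\phi)-(\Phi+Z)(\psi)+S(\phi,\psi).
\end{aligned}
\end{equation}

\begin{definition}\label{def:unbeaten}
A profile $\psi$ is \emph{unbeaten} if $M(\phi,\psi)\ge0$ for all $\phi\in\Pi$. It is \emph{stably unbeaten} if, in addition, $M(\phi,\psi)=0$ implies $S(\cdot,\phi)=S(\cdot,\psi)$.
\end{definition}

\begin{prop}\label{prop:M}
The functions $S$ and $M$ are skew-symmetric, and
\[
M\big((\phi_i,\psi_{-i}),\psi\big)=p_i\big(J_i(\phi_i,\psi_{-i})-J_i(\psi)\big).
\]
Consequently, every unbeaten profile is an exact NE.
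\end{prop}

Equivalently, $\psi$ is unbeaten when $(\psi,\psi)$ is a saddle point of $M$. Under \eqref{eq:db} we have $S=0$, and the unbeaten profiles are the potential minimizers. In general there may be none. The next theorem bounds the probability of that event, and uses nothing about vehicles.

\begin{Theorem}[Gaussian inequality]\label{thm:gauss}
Let $\Pi$ be a nonempty compact metric space. Let $\Phi:\Pi\to\sR$ and $S:\Pi^2\to\sR$ be continuous, with $S(\phi,\psi)=-S(\psi,\phi)$. Let $Z$ be a centered Gaussian process on $\Pi$ with continuous paths. Suppose that for every $\psi$ there is a centered variable $Y_\psi$, jointly Gaussian with $Z$, such that
\begin{equation}\label{eq:CM}
\Cov(Z(\phi),Y_\psi)=S(\phi,\psi)\quad\text{for all }\phi,\qquad \Var Y_\psi\le\varepsilon^2 .
\end{equation}
Define $M$ by the second line of \eqref{eq:M}. Then a stably unbeaten point exists with probability at least
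\[
e^{-\varepsilon^2/2}.
\]
For every $\varepsilon>0$ there is an example in which the probability of an unbeaten point equals $e^{-\varepsilon^2/2}$.
\end{Theorem}

\begin{remark}[Why the loss is quadratic]
Suppose that $\Pi$ is finite, and partition the space of shocks according to which profile minimizes the potential. Introducing $S$ translates each cell by a different vector. Skew-symmetry keeps the translated cells disjoint. It does so for $-S$ as well, and hence their total probability cannot change to first order. A vehicle near indifference usually just causes a different profile to be selected.
\end{remark}

\subsection{Exact equilibria under asymmetric interactions}

We measure the asymmetry by
\[
\Gamma(p)^2=\sup\Big\{\sum_i\Big|\sum_jB_{ij}u_j\Big|^2:\ u_1,\dots,u_N\in\ell^2,\ |u_j|\le1\Big\}.
\]
The triangle inequality and the definition of the operator norm give
\begin{equation}\label{eq:Gamma}
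r(p)\le\Gamma(p)\le\sqrt N\,\min\{r(p),\|B\|_{\rm op}\}.
\end{equation}

\begin{Theorem}[Existence of an exact NE]\label{thm:main}
Suppose that Assumptions \ref{ass:compact} and \ref{ass:shock} hold. For all weights and every $p\in(0,\infty)^N$, the game \eqref{eq:cost} has a stably unbeaten profile, and hence an exact NE, with probability at least
\[
\exp\Big(-\frac{L^2\,\Gamma(p)^2}{8\tau^2}\Big).
\]
Moreover,
\[
\bE\min_{\phi\in\Pi}\Gap(\phi)\le\alpha(p)\,\frac{L^2\,\Gamma(p)^2}{8\tau^2}.
\]
\end{Theorem}

By \eqref{eq:Gamma}, the failure probability is at most $NL^2r(p)^2/(8\tau^2)$, so the rescaling computed in \cite{HWZD} can be used directly. For two natural kinds of heterogeneity, the factor $N$ disappears.

\begin{cor}[Large fleets]\label{cor:fleet}
Suppose that Assumption \ref{ass:compact} holds, and let $\delta>0$.
\begin{enumerate}[(i)]
\item Suppose that Assumption \ref{ass:shock} holds. Let $\lambda_{ij}=\lambda^0_{ij}+e_{ij}\ge0$, where $\lambda^0$ satisfies \eqref{eq:db}. Let the $e_{ij}$ be centered, independent of each other and of the shocks, with
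\[
|e_{ij}|\le\frac\delta N\min\{1,p_j/p_i\}.
\]
With probability at least $1-4e^{-N}$ over the weights,
\[
\bP(\text{an exact NE exists})\ge\exp(-CL^2\delta^2/\tau^2),
\]
where $C$ is an absolute constant.
\item Let vehicle $i$ belong to class $c(i)\in[n]$. Let $\lambda_{ij}=\lambda^0_{ij}+\delta a_{c(i)c(j)}/N$ for $i\ne j$, where $\lambda^0$ is symmetric and $a\in[0,1]^{n\times n}$. Use model (a) of Proposition \ref{prop:models}, except that vehicles of the same class share one field. Then
\[
\bP(\text{an exact NE exists})\ge\exp\big(-nL^2\delta^2/(8\tau^2)\big).
\]
\end{enumerate}
\end{cor}

\begin{remark}[Strong interactions and nonvanishing $\alpha$]
Neither part restricts the size of $\lambda^0$, so the balanced interactions may be arbitrarily strong. The asymmetry measured in \cite{HWZD} need not vanish either. If $p=\mathbf 1$ and the $e_{ij}$ equal $\pm\delta/N$ with equal probabilities, then $r(\mathbf1)\to\delta$ in probability.

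Part (i) also covers $\lambda_{ij}=\lambda^0_{ij}(1+\delta'\zeta_{ij})$ for independent centered $|\zeta_{ij}|\le1$ and $\delta'\le1$, with $\delta=\delta'N\max_{ij}\lambda^0_{ij}$. This is a bounded version of the perturbation used in \cite[Section 5.1.3]{HWZD}.
\end{remark}

The Gaussian inequality does not require a common kernel.

\begin{cor}[Polymatrix games]\label{cor:poly}
Consider a finite game with costs $\sum_{j\ne i}G_{ij}(a_i,a_j)+\tau Z_i(a_i)$, where the $G_{ij}$ are arbitrary and the $Z_i(a_i)$ are independent standard normal variables. Let $D_{ij}(b,a)=\frac12(G_{ij}(b,a)-G_{ji}(a,b))$ be the zero-sum part. A pure NE exists with probability at least
\[
\exp\Big(-\frac1{2\tau^2}\max_{a}\sum_i\sum_{b}\Big(\sum_{j\ne i}D_{ij}(b,a_j)\Big)^2\Big),
\]
where $a$ ranges over profiles and $b$ over the actions of player $i$.
\end{cor}

\subsection{Optimality of the bounds}

The next result concerns all equilibria, whether or not they are unbeaten.

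\begin{Theorem}\label{thm:sharp}
Let $d=T=1$, $K(z)=(1+z^2)^{-1}$ and $f_i=g_i=0$. Let every vehicle start at $0$ and choose between the constant velocities $\pm1$. Use either model of Proposition \ref{prop:models}, with $Q=K$ in (a). There is $c>0$ with the following property. For every $N$ divisible by $3$ and every $0<\delta\le\tau$, there are weights and a vector $p$ with $r(p)=3\delta$ and $\Gamma(p)^2=6N\delta^2$ such that
\begin{enumerate}[(i)]
\item $\bP\big(\min_\phi\Gap(\phi)\le c\delta\big)\le\exp\big(-c\,\Gamma(p)^2/\tau^2\big)$;
\item $\bP(\text{some minimizer of }\Phi+Z\text{ is an NE})\le\exp(-cN\delta/\tau)$.
\end{enumerate}
\end{Theorem}

Part (i) matches the exponent in Theorem \ref{thm:main}. For $N=3$, it also shows that the expected smallest gap is of order $\delta^3/\tau^2$. In the range $N^{-1}\ll\delta/\tau\ll N^{-1/2}$, these games have an exact NE with probability tending to one. Yet by (ii), the probability that minimizing this potential finds one tends to zero.

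\subsection{Computing the equilibrium}

For a probability measure $\mu$ on $\Pi$, write $M(\phi,\mu)=\int M(\phi,\psi)\,\mu(\d\psi)$. The function $S(\phi,\mu)$, defined in the same way, is a sum of terms that each involve one policy $\phi_i$. Minimizing $M(\cdot,\mu)$ is therefore the control problem of \cite{HWZD} with modified individual costs. We use it within the double oracle method \cite{MGB,AHKK}.

\begin{algorithm}[H]
\caption{Repeated potential minimization}\label{alg:do}
\begin{algorithmic}[1]
\State Choose any $\phi^1\in\Pi$.
\For{$k=1,2,\dots$}
\State Find a probability $\mu_k$ on $\{\phi^1,\dots,\phi^k\}$ with $M(\phi^\ell,\mu_k)\ge0$ for all $\ell\le k$.
\State Choose $\phi^{k+1}\in\argmin_{\phi\in\Pi}M(\phi,\mu_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Line 3 is a linear feasibility problem. It has a solution because a finite skew-symmetric game has value zero.

For finite libraries, a projected variant has an explicit complexity bound. Let $x(\phi)$ be the vector of indicators of the chosen policies, and let $\Delta$ be the product of the $N$ simplices. Let $\bA$ be the skew-symmetric matrix with entries $\frac12A_{ij}\cK_{ij}(\phi_i,\psi_j)$, so that $S(\phi,\psi)=\langle x(\phi),\bA x(\psi)\rangle$. Starting from $z^1\in\Delta$, iterate
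\begin{equation}\label{eq:ogd}
\begin{aligned}
\phi^\ell&\in\argmin_{\phi\in\Pi}\big\{(\Phi+Z)(\phi)+\langle x(\phi),\bA z^\ell\rangle\big\},\\
z^{\ell+1}&=\operatorname{Proj}_\Delta\big(z^\ell-\gamma\bA(x(\phi^\ell)-z^\ell)\big).
\end{aligned}
\end{equation}

\begin{Theorem}\label{thm:alg}
Suppose that Assumptions \ref{ass:compact} and \ref{ass:shock} hold, and put $\varepsilon=L\Gamma(p)/(2\tau)$.
\begin{enumerate}[(i)]
\item With probability at least $e^{-\varepsilon^2/2}$, Algorithm \ref{alg:do} satisfies $\int\Gap\,\d\mu_k\to0$.
\item In model (b), suppose that $\bA\ne0$ and let $\kappa\in(0,1)$. Choose an integer $k$ and a step size with
\[
k\ge\Big(\frac{2N\|\bA\|_{\rm op}}{\kappa\tau}\sum_i\frac{|\Pi_i|}{p_i}\Big)^2,\qquad
\gamma=\frac1{\|\bA\|_{\rm op}\sqrt k}.
\]
With probability at least $e^{-\varepsilon^2/2}-\sqrt\kappa\,e^{\varepsilon^2/2}$, one of the first $k$ profiles in \eqref{eq:ogd} is an exact NE.
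\end{enumerate}
\end{Theorem}

Like the guarantees in \cite{HWZD}, these require global minimizers. Part (ii) counts minimizations and does not bound the time taken by each one.

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Proposition \ref{prop:models}}

(a) The covariance is H\"older continuous, so $\xi_i$ has a continuous version. Its maximum over $[0,T]$ times a unit cube has moments of all orders. Stationarity and the Borel--Cantelli lemma then give $|\xi_i(t,x)|\le C(1+|x|)$ almost surely, with a random constant $C$. The continuity of $\phi_i\mapsto X_i^{\phi_i}$ and uniform integrability show that $Z_i$ has continuous paths.

Let $H$ be the reproducing kernel Hilbert space of the field. There is a linear isometry $h\mapsto Y_i(h)$ into the closed linear span of $\xi_i$ with $\Cov(\xi_i(t,x),Y_i(h))=h(t,x)$; see \cite{Janson}. Since the time covariance is that of an Ornstein--Uhlenbeck process,
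\[
|h|_H^2=|h(0,\cdot)|_Q^2+\frac12\int_0^T|\partial_th(t,\cdot)+h(t,\cdot)|_Q^2\,\d t.
\]
Here a real function $x\mapsto\int e^{\mathrm i\omega\cdot x}u(\omega)q(\d\omega)$ has $|\cdot|_Q$-norm $\|u\|_{L^2(q)}$.

Take $v_j(\psi_j)=h$, where $h(t,x)=\sE K(x-X^{\psi_j}_{j,t})$. The corresponding function $u$ is $\hat k\chi_t$, with $\chi_t(\omega)=\sE\exp(-\mathrm i\omega\cdot X^{\psi_j}_{j,t})$. We have $|\chi_t|\le1$, and It\^o's formula gives $|\partial_t\chi_t|\le\bar b(1+|\omega|^2)$. Hence $|h|_H\le L$. Finally, for $i\ne j$, independence of the states yields
\[
\Cov(Z_i(\phi_i),Y_i(h))=\sE\int_0^Th(t,X^{\phi_i}_{i,t})\,\d t=\cK_{ij}(\phi_i,\psi_j).
\]

(b) Write $K(x-y)=\langle k_x,k_y\rangle$ in the reproducing kernel Hilbert space $H_K$ of $K$. Let $H$ be the space of square-integrable $H_K$-valued processes on $[0,T]$, and let $w_j(\psi_j)\in H$ be the process $k_{X^{\psi_j}_{j,t}}$. Then $|w_j|^2=TK(0)$ and $\cK_{ij}=\langle w_i,w_j\rangle$. The case $K=0$ is trivial. Otherwise put $s=(mTK(0))^{1/2}$ and
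\[
v_j=sw_j,\qquad Y_i(v)=s^{-1}\sum_{\phi_i\in\Pi_i}\langle w_i(\phi_i),v\rangle Z_i(\phi_i).
\]
The covariance identity is immediate, and the Cauchy--Schwarz inequality gives $\Var Y_i(v)\le|v|^2$. \qed

\subsection*{Proof of Proposition \ref{prop:M}}

Since $K$ is even, $\cK_{ij}(\psi_i,\phi_j)=\cK_{ji}(\phi_j,\psi_i)$. Together with $A_{ij}=-A_{ji}$, this makes $S$ and $M$ skew-symmetric. In particular, $S(\psi,\psi)=0$.

Let $\phi=(\phi_i,\psi_{-i})$ and $\Delta_j=\cK_{ij}(\phi_i,\psi_j)-\cK_{ij}(\psi_i,\psi_j)$. Then
\[
S(\phi,\psi)=S(\phi,\psi)-S(\psi,\psi)=\frac12\sum_{j\ne i}A_{ij}\Delta_j.
\]
The total coefficient of $\Delta_j$ in $M(\phi,\psi)$ is therefore $\frac12(p_i\lambda_{ij}+p_j\lambda_{ji})+\frac12A_{ij}=p_i\lambda_{ij}$. The individual costs also carry the factor $p_i$, which proves the identity. \qed

\subsection*{Proof of Theorem \ref{thm:gauss}}

We first treat finite subsets of $\Pi$. The set $E$ in the next lemma lets us transfer typical properties of potential minimizers to unbeaten points.

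\begin{lemma}\label{lem:finite}
Under the hypotheses of Theorem \ref{thm:gauss}, let $\Pi'\subset\Pi$ be finite and nonempty. Let $E\subset C(\Pi)$ be a Borel set with $\bP(Z\notin E)\le\kappa$. With probability at least $e^{-\varepsilon^2/2}-\sqrt\kappa\,e^{\varepsilon^2/2}$, there is $\psi\in\Pi'$ such that
\[
\psi\in\argmin_{\Pi'}\big(\Phi+Z+S(\cdot,\psi)\big)
\qquad\text{and}\qquad Z+S(\cdot,\psi)\in E.
\]
\end{lemma}

\begin{proof}
Fix a linear order on $\Pi'$. Let $W_\psi$ be the set of $z\in C(\Pi)$ for which $\psi$ is the first minimizer of $\Phi+z$ on $\Pi'$. These sets partition $C(\Pi)$.

For each $t\in\sR$, the events $\{Z+tS(\cdot,\psi)\in W_\psi\}$, $\psi\in\Pi'$, are pairwise disjoint. Indeed, suppose that two of them occur, with $\psi$ preceding $\psi'$. Writing $F=\Phi+Z$, we obtain
\[
F(\psi)\le F(\psi')+tS(\psi',\psi),\qquad F(\psi')<F(\psi)+tS(\psi,\psi').
\]
Adding these inequalities gives $0<0$. Thus
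\[
u(t):=\sum_{\psi\in\Pi'}\bP\big(Z+tS(\cdot,\psi)\in W_\psi\big)\le1=u(0)\qquad(t\in\sR).
\]

Let $V_\psi=\Var Y_\psi$. By \eqref{eq:CM} and the Cameron--Martin formula, every Borel set $U$ satisfies
\begin{equation}\label{eq:shift}
\bP\big(Z+tS(\cdot,\psi)\in U\big)=\bE\big[\mathbf 1_{\{Z\in U\}}\,e^{tY_\psi-t^2V_\psi/2}\big].
\end{equation}
Define $(Y_*,V_*)=(Y_\psi,V_\psi)$ on the event $\{Z\in W_\psi\}$. Then
\[
u(t)=\bE\,e^{tY_*-t^2V_*/2}.
\]
This function is differentiable because $\Pi'$ is finite. It attains its maximum at $t=0$, so $\bE Y_*=0$. Jensen's inequality now gives
\[
u(1)\ge\exp(\bE Y_*-\bE V_*/2)\ge e^{-\varepsilon^2/2}.
\]

Apply \eqref{eq:shift} with $t=1$ and $U=W_\psi\cap E$, and sum over $\psi$. The event in the lemma has probability at least
\[
u(1)-\bE\big[\mathbf 1_{\{Z\notin E\}}e^{Y_*-V_*/2}\big]
\ge e^{-\varepsilon^2/2}-\sqrt\kappa\,\big(\bE e^{2Y_*-V_*}\big)^{1/2}.
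\]
Finally, $\bE e^{2Y_*-V_*}\le e^{\varepsilon^2}u(2)\le e^{\varepsilon^2}$.
\end{proof}

Define the continuous pseudometric
\[
\rho(\phi,\phi')=\max_{\chi\in\Pi}|S(\phi,\chi)-S(\phi',\chi)|.
\]

\emph{Step 1: almost surely, $\argmin(\Phi+Z)$ has $\rho$-diameter zero.}
This is a variant of the standard uniqueness argument for Gaussian minimizers; compare \cite{KP}. Fix $\chi$, and let $U_\chi$ be the Borel set of those $z$ for which $S(\cdot,\chi)$ is nonconstant on $\argmin(\Phi+z)$. For fixed $z$, the function
\[
t\longmapsto\min_\Pi\big(\Phi+z+tS(\cdot,\chi)\big)
\]
is concave. It fails to be differentiable whenever $z+tS(\cdot,\chi)\in U_\chi$, so this happens for at most countably many $t$. By Fubini's theorem, $\bP(Z+tS(\cdot,\chi)\in U_\chi)=0$ for some $t$. The density in \eqref{eq:shift} is positive, and hence $\bP(Z\in U_\chi)=0$. Letting $\chi$ range over a countable dense set proves the claim.

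\emph{Step 2: passage to the limit.}
Let $E_{\eta,\ell}$ consist of the functions $z$ for which
\[
\{\phi:(\Phi+z)(\phi)<\min(\Phi+z)+\eta\}
\]
has $\rho$-diameter at most $1/\ell$. This set is closed in $C(\Pi)$, and it grows as $\eta$ decreases. By Step 1 and compactness, $\bP(Z\in E_{\eta,\ell})\to1$ as $\eta\downarrow0$. Given $\kappa>0$, we can therefore choose $\eta_\ell>0$ such that the closed set $E=\bigcap_\ell E_{\eta_\ell,\ell}$ satisfies $\bP(Z\notin E)\le\kappa$.

Apply Lemma \ref{lem:finite} to a finite $1/n$-net $\Pi^n$ for each $n$. By the reverse Fatou lemma, its conclusion holds for infinitely many $n$ with probability at least $e^{-\varepsilon^2/2}-\sqrt\kappa e^{\varepsilon^2/2}$. On this event, a subsequence of the resulting points $\psi^n$ converges to some $\psi$. Along it, $Z+S(\cdot,\psi^n)$ converges uniformly to $z=Z+S(\cdot,\psi)$. It follows that $\psi$ minimizes $\Phi+z$ on $\Pi$ and that $z\in E$.

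Now $M(\phi,\psi)=(\Phi+z)(\phi)-(\Phi+z)(\psi)$, so $\psi$ is unbeaten. If $M(\phi,\psi)=0$, then $\phi$ also minimizes $\Phi+z$. Since $z\in E$, this gives $\rho(\phi,\psi)=0$. Thus $\psi$ is stably unbeaten. Letting $\kappa\downarrow0$ proves the bound.

\emph{Step 3: equality.}
Let $\Pi$ be the unit circle, $\Phi=0$ and $Z(x)=\langle\theta,x\rangle$, where $\theta$ is a standard Gaussian vector in $\sR^2$. Let $R$ be rotation by $\pi/2$ and put $S(x,y)=\varepsilon\langle x,Ry\rangle$. Then \eqref{eq:CM} holds with $Y_y=\varepsilon\langle\theta,Ry\rangle$. A point $y$ is unbeaten exactly when $\theta+\varepsilon Ry=-ty$ for some $t\ge0$. Such a point exists exactly when $|\theta|\ge\varepsilon$, which has probability $e^{-\varepsilon^2/2}$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

For $\psi\in\Pi$, put
\begin{equation}\label{eq:Y}
Y_\psi=\frac1{2\tau}\sum_iY_i\Big(\sum_jB_{ij}v_j(\psi_j)\Big).
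\end{equation}
Independence and Assumption \ref{ass:shock} give
\[
\Cov(Z(\phi),Y_\psi)=\frac12\sum_{i\ne j}p_iB_{ij}\cK_{ij}(\phi_i,\psi_j)=S(\phi,\psi)
\]
and
\[
\Var Y_\psi\le\frac1{4\tau^2}\sum_i\Big|\sum_jB_{ij}v_j(\psi_j)\Big|^2\le\frac{L^2\Gamma(p)^2}{4\tau^2}.
\]
Theorem \ref{thm:gauss} and Proposition \ref{prop:M} prove the first assertion. The smallest gap is always at most $\alpha(p)$, and it vanishes when an unbeaten profile exists. The second assertion follows from $1-e^{-x}\le x$. \qed

\subsection*{Proofs of Corollaries \ref{cor:fleet} and \ref{cor:poly}}

In Corollary \ref{cor:fleet}(i), we have $B_{ij}=e_{ij}-(p_j/p_i)e_{ji}$. Thus $B$ is a difference of two matrices, each with independent centered entries bounded by $\delta/N$. By \cite[Theorem 4.4.5]{Ver}, such a matrix has norm at most $C'\delta/\sqrt N$ with probability at least $1-2e^{-N}$, for an absolute constant $C'$. Then \eqref{eq:Gamma} gives $\Gamma(p)\le2C'\delta$, and Theorem \ref{thm:main} applies.

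In (ii), take $p=\mathbf1$. Then $B_{ij}=\beta_{c(i)j}$ for all $i,j$, where $\beta_{cj}=\delta(a_{c\,c(j)}-a_{c(j)\,c})/N$. Let $Y_c$ be the isometry associated with the field of class $c$, and replace \eqref{eq:Y} by
\[
Y_\psi=\frac1{2\tau}\sum_{c=1}^nY_c\Big(\sum_j\beta_{cj}v_j(\psi_j)\Big).
\]
Its covariance with $Z(\phi)$ is again $S(\phi,\psi)$. Each inner sum has norm at most $\delta L$, so its variance is at most $n\delta^2L^2/(4\tau^2)$. Apply Theorem \ref{thm:gauss}.

For Corollary \ref{cor:poly}, take $Z(a)=\tau\sum_iZ_i(a_i)$ and
\[
\Phi(a)=\frac12\sum_{i\ne j}G_{ij}(a_i,a_j),\qquad S(a',a)=\sum_{i\ne j}D_{ij}(a'_i,a_j).
\]
The calculation in Proposition \ref{prop:M} shows that $S$ is skew-symmetric and that unbeaten profiles are pure equilibria. Condition \eqref{eq:CM} holds with
\[
Y_a=\tau^{-1}\sum_i\sum_bZ_i(b)\sum_{j\ne i}D_{ij}(b,a_j),
\]
whose variance gives the stated bound. \qed

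\subsection*{Proof of Theorem \ref{thm:sharp}}

Denote the chosen velocities by $s_i\in\{\pm1\}$. Up to additive constants,
\[
\cK_{ij}=k_0s_is_j,\qquad \tau Z_i=\theta_is_i,\qquad k_0=\frac12\int_0^1\big(K(0)-K(2t)\big)\,\d t>0.
\]
The $\theta_i$ are independent centered Gaussians with a common variance $\tau^2v^2$. We have $v^2=1/2$ in model (b). In model (a), $v>0$ because the two paths have different occupation measures and the space-time covariance has an everywhere positive spectral density.

Divide the fleet into triples that do not interact with one another. In each triple take $p=(1,1,\delta/\tau)$ and
\[
\lambda_{12}=3\delta,\quad\lambda_{21}=0,\qquad
\lambda_{13}=2\delta,\quad\lambda_{31}=2\tau,\qquad
\lambda_{23}=\delta,\quad\lambda_{32}=\tau.
\]
The only nonzero entries of $B$ in a triple are $B_{12}=-B_{21}=3\delta$. Hence $r(p)=3\delta$ and $\Gamma(p)^2=6N\delta^2$. Up to constants, vehicle $i$ pays $s_ih_i$, where
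\[
h_1=\theta_1+k_0\delta(3s_2+2s_3),\qquad
h_2=\theta_2+k_0\delta s_3,\qquad
h_3=\theta_3+k_0\tau(2s_1+s_2).
\]

(i) Consider the event
\[
|\theta_1|<k_0\delta/2,\qquad|\theta_2|<k_0\delta/2,\qquad|\theta_3|<k_0\tau/2.
\]
Since $\delta\le\tau$, it has probability at least $c_1\delta^2/\tau^2$, with $c_1>0$ depending only on $k_0/v$. On this event, $h_1,h_2,h_3$ have the signs of $s_2,s_3,s_1$, respectively, and each has modulus greater than $k_0\delta/2$. A gap of at most $k_0\delta$ would force $s_1=-s_2$, $s_2=-s_3$ and $s_3=-s_1$, which is impossible. The triples are independent, so
\[
\bP\Big(\min_\phi\Gap(\phi)\le k_0\delta\Big)\le(1-c_1\delta^2/\tau^2)^{N/3}\le\exp\Big(-\frac{c_1\Gamma(p)^2}{18\tau^2}\Big).
\]

(ii) Up to a constant, a triple contributes
\[
\theta_1s_1+\theta_2s_2+\frac\delta\tau\theta_3s_3+k_0\delta\Big(\frac32s_1s_2+2s_1s_3+s_2s_3\Big)
\]
to $\Phi+Z$. The event
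\[
\theta_1<-4k_0\delta,\qquad-k_0\delta/2<\theta_2<k_0\delta,\qquad|\theta_3|<k_0\tau/2
\]
has probability at least $c_2\delta/\tau$, with $c_2>0$ depending only on $k_0/v$. On this event every minimizer has $s_1=1$, then $s_3=-1$, and then $s_2=-1$. But $h_2=\theta_2-k_0\delta<0$, so vehicle $2$ strictly prefers $s_2=1$. Independence bounds the probability in (ii) by $\exp(-c_2N\delta/(3\tau))$. Take $c=\min\{k_0,c_1/18,c_2/3\}$. \qed

\subsection*{Proof of Theorem \ref{thm:alg}}

(i) Let $e_k=-M(\phi^{k+1},\mu_k)$. Skew-symmetry gives $\int M(\phi,\mu_k)\,\mu_k(\d\phi)=0$, so $e_k\ge0$. Line 3 of the algorithm gives
\[
e_k\le\min_{\ell\le k}\max_{\psi}|M(\phi^{k+1},\psi)-M(\phi^\ell,\psi)|.
\]
In a compact metric space, the distance from a term of a sequence to the set of its predecessors tends to zero. Uniform continuity of $M$ therefore implies $e_k\to0$.

Work on the event that a stably unbeaten profile $\psi$ exists. Then
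\[
0\le\int M(\phi,\psi)\,\mu_k(\d\phi)=-M(\psi,\mu_k)\le e_k\longrightarrow0.
\]
If $M(\phi,\psi)=0$, then $\phi$ minimizes $\Phi+Z+S(\cdot,\psi)=\Phi+Z+S(\cdot,\phi)$, so $\phi$ is itself unbeaten. Hence the continuous function $\Gap$ vanishes on the zero set of $M(\cdot,\psi)$. By compactness, for each $\eta>0$ there is $C_\eta$ such that $\Gap\le\eta+C_\eta M(\cdot,\psi)$. Integrating against $\mu_k$ proves the claim.

(ii) Put $\eta=\kappa\tau/\sum_i(|\Pi_i|/p_i)$. Let $E$ be the set of $z$ for which $\Phi+z$ has a unique minimizer and all its other values exceed the minimum by more than $\eta$. If $Z\notin E$, then for some $i$ and $a\in\Pi_i$,
\[
\Big|\min_{\phi_i=a}(\Phi+Z)-\min_{\phi_i\ne a}(\Phi+Z)\Big|\le\eta.
\]
Given all other shocks, this difference is $\tau p_iZ_i(a)$ plus a constant. The displayed event thus has probability at most $\eta/(\tau p_i)$, and a union bound gives $\bP(Z\notin E)\le\kappa$. By Lemma \ref{lem:finite} with $\Pi'=\Pi$, with the stated probability there is a profile $\psi$ such that
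\begin{equation}\label{eq:margin}
M(\phi,\psi)>\eta\qquad\text{for all }\phi\ne\psi.
\end{equation}

Write $y=x(\psi)$, $x^\ell=x(\phi^\ell)$ and $g^\ell=\bA(x^\ell-z^\ell)$. The minimality of $\phi^\ell$ and the skew-symmetry of $\bA$ give
\[
M(\phi^\ell,\psi)\le\langle y-x^\ell,\bA z^\ell\rangle+\langle x^\ell,\bA y\rangle=\langle g^\ell,z^\ell-y\rangle.
\]
We now use the standard estimate for online gradient descent \cite{Zink}. Projection is nonexpansive, so
\[
2\gamma\langle g^\ell,z^\ell-y\rangle\le|z^\ell-y|^2-|z^{\ell+1}-y|^2+\gamma^2|g^\ell|^2.
\]
The squared diameter of $\Delta$ is at most $2N$, and $|g^\ell|^2\le2N\|\bA\|_{\rm op}^2$. Summing over $\ell$ yields
\[
\frac1k\sum_{\ell=1}^kM(\phi^\ell,\psi)\le\frac{2N\|\bA\|_{\rm op}}{\sqrt k}\le\eta.
\]
By \eqref{eq:margin}, some $\phi^\ell$ equals $\psi$, which is an exact NE. \qed

\section{Conclusions and Future Work}\label{sec:concl}

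Kolmogorov's condition guarantees an exact equilibrium for every choice of individual costs. Under Gaussian shocks satisfying Assumption \ref{ass:shock}, it can be replaced, with high probability, by the inequality $L\Gamma(p)\ll\tau$. For independent fluctuations in the weights, this allows a fixed amount of asymmetry per vehicle in a fleet of any size. Potential minimization remains the computational step, although it must in general be repeated.

Three questions remain open. First, Assumption \ref{ass:shock} generally fails if only the initial states or destinations are random, and we do not know whether a quadratic failure bound holds in that case. Second, when $L\Gamma(p)\gg\tau$, exact equilibria may be absent, but one could ask for a profile in which only $O(L^2\Gamma(p)^2/\tau^2)$ vehicles fail to best respond. Third, it would be useful to know when local policy-gradient steps can replace the global minimizations in Theorem \ref{thm:alg}.

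\end{document}
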